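\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,bm,hyperref}
\usepackage[margin=30mm]{geometry}

\newcommand{\vp}{\varphi}
\newcommand{\si}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bv}{\bm{v}}
\newcommand{\be}{\bm{e}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bt}{\bm{\tau}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\pdnu}{\partial_{\bm{n}}}
\newcommand{\no}[1]{\| #1 \|}
\newcommand{\inn}[2]{\langle #1 , #2 \rangle}
\newcommand{\dx}{\,dx}
\newcommand{\dt}{\,dt}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

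\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{remark}[lem]{Remark}
\numberwithin{equation}{section}

\title{A short proof of sparsity of optimal controls for a phase field tumour model with mechanical effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garcke, Lam and Signori characterised the times at which optimal drug concentrations vanish in a tumour model of Cahn--Hilliard type with linear elasticity and a nutrient. We give a shorter, self-contained proof of their theorem and of the underlying first-order optimality conditions. Once the displacement and the chemical potential are eliminated, a single G{\aa}rding inequality yields both the Lipschitz continuity of the state and the well-posedness of the adjoint system. An exact formula for the increment of the cost then completes the proof. No linearised system is solved, the control-to-state operator is not differentiated, and the nonlinearities need one derivative less than before.
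\end{abstract}

\section{Introduction}
A growing tumour deforms the tissue around it, and the resulting stress slows down its growth \cite{Helm}. Phase field models that account for this feedback were proposed in \cite{Lima} and analysed in \cite{GLS1}. In \cite{GLS}, Garcke, Lam and Signori used such a model to ask when an optimal therapy should administer no drugs at all.

To state the problem, let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded domain that is convex or of class $C^{1,1}$. Let $\Gamma_D$ and $\Gamma_N$ be disjoint, relatively open parts of its boundary $\Gamma$, of positive measure, whose closures cover $\Gamma$. For $T>0$ put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$, and define $\Sigma_D$, $\Sigma_N$ likewise. The state system is
\begin{subequations}\label{state}
\begin{alignat}{2}
&\vp_t=\Delta\mu+U,\qquad \mu=-\Delta\vp+\Psi'(\vp)-\chi\si-\bt:\E^* &\quad&\text{in }Q,\\
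&\beta\si_t=\Delta\si-h(\vp)(\lambda_c\si-w_3)+B(\si_c-\si) &&\text{in }Q,\\
&\Div\bt=\bm0,\qquad \bt=\C(\E(\bu)-\bar\E-\vp\E^*) &&\text{in }Q,\\
&\vp(0)=\vp_0,\qquad \beta\si(0)=\beta\si_0 &&\text{in }\Omega,\\
&\pdnu\vp=\pdnu\mu=\pdnu\si+\kappa(\si-w_1)=0 &&\text{on }\Sigma,\\
&\bu=\bm0\ \text{ on }\Sigma_D,\qquad \bt\bm n=\bm g &&\text{on }\Sigma_N,
\end{alignat}
\end{subequations}
with the growth term
\[
U=\lambda_p\si f(\vp)g(\bt)-(\lambda_a+w_2)k(\vp).
\]
Here $\vp$ is the tumour phase field, $\mu$ its chemical potential and $\si$ the nutrient, which is quasistatic if $\beta=0$. The displacement $\bu$ has strain $\E(\bu)=\frac12(\nabla\bu+\nabla\bu^\top)$, and $\bt$ is the stress, written $\mathcal W_{,\E}$ in \cite{GLS}. The control $\bw=(w_1,w_2,w_3)$ consists of a boundary nutrient supply $w_1(x,t)$, a cytotoxic drug $w_2(t)$ and an antiangiogenic drug $w_3(t)$. The cost to be minimised is
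\begin{equation}\label{cost}
\begin{aligned}
J={}&\frac{\alpha_\Omega}2\no{\vp(T)-\vp_\Omega}_{L^2(\Omega)}^2+\frac{\alpha_Q}2\no{\vp-\vp_Q}_{L^2(Q)}^2+\frac{\alpha_\E}2\int_Q n(x,\vp)|\bt|^2\dx\dt\\
&+\frac{\gamma_1}2\no{w_1}_{L^2(\Sigma)}^2+\sum_{i=2,3}\Big(\frac{\gamma_i}2\no{w_i}_{L^2(0,T)}^2+\gamma_{i+2}\no{w_i}_{L^1(0,T)}\Big).
\end{aligned}
\end{equation}
The main result of \cite{GLS} says that a non-negative optimal drug concentration vanishes exactly when a certain spatial integral of the adjoint state lies on one side of a threshold. It is Theorem~\ref{thm:sparse} below.

The use of $L^1$-terms to obtain sparse controls of partial differential equations was initiated by Stadler \cite{Stadler}, and Sprekels and Tr\"oltzsch \cite{ST} brought it to phase field tumour models. The proof in \cite{GLS} starts from a continuous dependence result for \eqref{state}. It then solves a linearised system, proves Fr\'echet differentiability of the control-to-state operator, and solves the adjoint system, with a separate energy estimate for each of these steps. Subdifferential calculus finishes the argument. Differentiability of the state is also the route taken for related models in \cite{ST}, through the implicit function theorem, and in the recent work \cite{CRS}.

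Our aim is to replace these estimates by one inequality. We write \eqref{state} as an evolution equation for $(\vp,\si)$ in the space $H^2_{\bm n}(\Omega)\times H^1(\Omega)$. In this space the derivative of the spatial operator satisfies a G{\aa}rding inequality, uniformly on convex sets that contain all states (Lemma~\ref{lem:key}). The inequality is preserved by averaging, which gives the Lipschitz estimate for the state. It is also preserved by transposition, which gives the estimate for the adjoint system. Testing the difference of two states with the adjoint state then expresses the increment of the cost exactly, and the remainder is handled by dominated convergence.

The general tools are not new. Increment formulas go back to Rozonoer \cite{Roz}; see \cite{CPSA} for a recent version for semilinear equations with globally Lipschitz nonlinearities. The idea of differentiating a cost without differentiating the state is taken from Ito, Kunisch and Peichl \cite{IKP}, and operators averaged between two states are used in Sturm's method \cite{Sturm}. Deducing existence from an a priori estimate for the transposed problem is an argument of Lions \cite{Lions}. Our contribution is to show that the problem of \cite{GLS} fits these tools with only the basic energy bounds. In particular, the bounds $\si\in L^\infty(Q)$ and $\vp\in L^4(0,T;H^2(\Omega))$ used in \cite{GLS} are not needed. No result of \cite{GLS} or \cite{GLS1} is assumed.

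Section~\ref{sec:pre} contains the assumptions and, for completeness, the existence of states. The key inequality is proved in Section~\ref{sec:red}, the optimality conditions in Section~\ref{sec:opt}, and sparsity in Section~\ref{sec:spar}. Numbered references to \cite{GLS} are to its arXiv version.

\section{Mathematical setting and preliminary results}\label{sec:pre}
\subsection{Notation and standard facts}
We write $(\cdot,\cdot)$ and $\no\cdot$ for the inner product and norm of $H=L^2(\Omega)$ and its powers, $(\cdot,\cdot)_\Gamma$ for the inner product of $L^2(\Gamma)$, and $\inn\cdot\cdot$ for duality pairings. Let
\[
V=H^1(\Omega),\quad W=\{\xi\in H^2(\Omega):\pdnu\xi=0\},\quad X=\{\bet\in V^d:\bet|_{\Gamma_D}=\bm0\}.
\]
By elliptic regularity \cite{Gris}, $\no\xi_W^2=\no\xi^2+\no{\Delta\xi}^2$ defines a norm on $W$ equivalent to the $H^2$-norm. We have $W\subset L^\infty(\Omega)$ and $V\subset L^6(\Omega)$, and $\no\xi_V^2=(\xi,\xi-\Delta\xi)$ gives
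\begin{equation}\label{interp}
\no\xi_V\le\eps\no\xi_W+\eps^{-1}\no\xi\qquad\text{for }\xi\in W,\ \eps>0.
\end{equation}
We use three further standard facts.
\begin{itemize}
\item Korn's inequality $\no\bet_V\le C\no{\E(\bet)}$ holds on $X$ \cite{Ciarlet}.
\item For $Z\in\{V,W\}$, the space $L^2(0,T;Z)\cap H^1(0,T;Z')$ embeds in $C([0,T];H)$, and its elements satisfy $\frac d{dt}(\xi,\zeta)=\inn{\xi_t}\zeta+\inn{\zeta_t}\xi$ \cite{LM}.
\item The embedding of $L^\infty(0,T;V)\cap H^1(0,T;V')$ in $C([0,T];H)$ is compact \cite{Simon}.
\end{itemize}
Finally, $\PP_I$ is the projection of $\R$ onto a closed interval $I$.

\subsection{Assumptions}
The following hypotheses are in force throughout.
\begin{enumerate}[label=(A\arabic*)]
\item The constants $\beta,B,\kappa,\chi,\lambda_a,\lambda_p,\lambda_c,\si_c$ are non-negative, with $\beta+B+\kappa>0$. The matrices $\bar\E,\E^*$ are constant and symmetric. The constant tensor $\C$ satisfies $\C_{ijkl}=\C_{jikl}=\C_{klij}$ and is positive definite on symmetric matrices.
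\item $\Psi\in C^2(\R)$ is non-negative, and $|\Psi''(s)|\le C(1+s^2)$.
\item $f,h,k\in C^1(\R)$ and $g\in C^1(\R^{d\times d})$ are bounded with bounded first derivatives, and $h\ge0$.
\item $\vp_0\in V$, $\si_0\in H$, $\bm g\in L^2(\Gamma_N)^d$, $\vp_Q\in L^2(Q)$ and $\vp_\Omega\in H$.
\item The weights in \eqref{cost} are non-negative. The function $n\ge0$ is measurable in $x$ and $C^1$ in $\vp$, and both $n$ and $n'=\partial n/\partial\vp$ are bounded.
\end{enumerate}
They follow from the assumptions of \cite{GLS}, where the bounds on $n(x,\cdot)$ are likewise understood to be uniform in $x$. That paper asks in addition for $\Psi\in C^3$ and $f,g,h,k\in C^2$. Given bounded measurable functions $\underline w_i\le\overline w_i$, the admissible set is
\[
\U_{ad}=\{\bw\in\U:\underline w_i\le w_i\le\overline w_i\text{ a.e., }i=1,2,3\},\qquad \U=L^2(\Sigma)\times L^2(0,T)^2.
\]
Constants denoted by $C$ never depend on the particular admissible control or on $\gamma_1,\dots,\gamma_5$.

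Put $a(\psi,r)=(\nabla\psi,\nabla r)+\kappa(\psi,r)_\Gamma+B(\psi,r)$. By (A1) and Poincar\'e's inequality there is $c_a>0$ with
\begin{equation}\label{coer}
a(\psi,\psi)+\beta\no\psi^2\ge c_a\no\psi_V^2\qquad\text{for }\psi\in V.
\end{equation}

\subsection{Existence of states}
For $\vp\in H$, Korn's inequality and the Lax--Milgram theorem give a unique $\bu\in X$ whose stress satisfies $(\bt,\E(\bet))=\int_{\Gamma_N}\bm g\cdot\bet$ for all $\bet\in X$. The stress is therefore an affine function $\bt(\vp)=\bt(0)+K\vp$. Its linear part $K:H\to H^{d\times d}$ is bounded and is given by
\begin{equation}\label{K}
K\xi=\C(\E(\bu_\xi)-\xi\E^*),\qquad \bu_\xi\in X,\qquad (K\xi,\E(\bet))=0\quad\forall\bet\in X.
\end{equation}
In particular, the form $-(K\xi:\E^*,\zeta)=(K\xi,\E(\bu_\zeta)-\zeta\E^*)$ is symmetric and non-negative. From now on $\bt$ means $\bt(\vp)$, and $\bu$ is no longer an unknown.

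A \emph{weak solution} of \eqref{state} consists of
\begin{gather*}
\vp\in H^1(0,T;V')\cap L^\infty(0,T;V)\cap L^2(0,T;W),\qquad \mu\in L^2(0,T;V),\\
\si\in L^\infty(0,T;H)\cap L^2(0,T;V)\quad\text{with}\quad\beta\si\in H^1(0,T;V'),
\end{gather*}
which attain the initial data and satisfy, for a.e.\ $t$ and all $\zeta\in V$,
\begin{subequations}\label{weak}
\begin{align}
\inn{\vp_t}\zeta+(\nabla\mu,\nabla\zeta)&=(U,\zeta),\label{w1}\\
(\mu+\chi\si,\zeta)&=(\nabla\vp,\nabla\zeta)+(\Psi'(\vp)-\bt:\E^*,\zeta),\label{w2}\\
\inn{(\beta\si)_t}\zeta+a(\si,\zeta)&=(B\si_c-h(\vp)(\lambda_c\si-w_3),\zeta)+\kappa(w_1,\zeta)_\Gamma.\label{w3}
\end{align}
\end{subequations}
The solutions considered in \cite{GLS} belong to this class. The next result is the usual Galerkin construction, as in \cite[Sec.~3]{GLS1}. We include it because the model of \cite{GLS1} has no drug terms and a specific $g$.

\begin{prop}\label{prop:ex}
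There is $R>0$ such that every $\bw\in\U_{ad}$ admits a weak solution with $\no{\vp(t)}_V+\no{\si(t)}\le R$ for a.e.\ $t$.
\end{prop}

\begin{proof}
Let $V_N\subset W$ be the span of the first $N$ Neumann eigenfunctions of $-\Delta$. It contains the constants, and the $H$-orthogonal projection onto it is a contraction in $V$. We solve \eqref{weak} with $\vp,\mu,\si,\zeta\in V_N$ and projected initial data. Equation \eqref{w2} determines $\mu$. If $\beta=0$, then by \eqref{coer} and $h\ge0$ equation \eqref{w3} determines $\si$ as a locally Lipschitz function of $\vp$. In either case Carath\'eodory's theorem gives a local solution, and the following bounds, uniform in $N$ and $\bw$, make it global.

Testing \eqref{w3} with $\si$ gives
\[
\frac\beta2\frac d{dt}\no\si^2+\frac{c_a}2\no\si_V^2\le\beta\no\si^2+C.
\]
This bounds $\si$ in $L^\infty(0,T;H)\cap L^2(0,T;V)$, directly if $\beta=0$ and by Gronwall's lemma otherwise. Hence $\no U\le C$, and $\zeta=1$ in \eqref{w1} bounds the mean of $\vp$. By Poincar\'e's inequality, for $C_0$ large the energy
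\[
F=C_0+\tfrac12\no{\nabla\vp}^2+\int_\Omega\Psi(\vp)\dx-(\bt(0):\E^*,\vp)-\tfrac12(K\vp:\E^*,\vp)
\]
satisfies $1+\no\vp_V^2+\int_\Omega\Psi(\vp)\dx\le CF$. Also $F(0)\le C$, since $\Psi$ grows at most quartically.

Taylor's formula and $\Psi(s\pm1)\ge0$ give $|\Psi'(s)|\le\Psi(s)+C(1+s^2)$. So $\zeta=1$ in \eqref{w2} shows that $\nu=\mu+\chi\si$ satisfies $|(\nu,1)|\le CF$, whence $\no\nu\le C(\no{\nabla\nu}+F)$. Testing \eqref{w2} with $\vp_t$ and \eqref{w1} with $\nu$, we obtain
\[
F'=(\nu,\vp_t)=-\no{\nabla\nu}^2+\chi(\nabla\si,\nabla\nu)+(U,\nu)\le-\tfrac12\no{\nabla\nu}^2+C(F+\no\si_V^2).
\]
Gronwall's lemma bounds $\vp$ in $L^\infty(0,T;V)$ and $\mu$ in $L^2(0,T;V)$. Then $\Psi'(\vp)$ is bounded in $L^\infty(0,T;H)$, and \eqref{weak} bounds $\Delta\vp$ in $L^2(Q)$ and $\vp_t$, $\beta\si_t$ in $L^2(0,T;V')$.

Along a subsequence the approximations converge weakly* in these spaces, while $\vp$, and hence $\bt$, converge in $C([0,T];H)$ and a.e.\ in $Q$. Thus $f(\vp),g(\bt),h(\vp),k(\vp)$ converge boundedly a.e., and $\Psi'(\vp)$ converges weakly in $L^2(Q)$ to the corresponding limit. Since \eqref{weak} is affine in $(\mu,\si)$, we may pass to the limit. The bounds and the initial conditions are preserved.
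\end{proof}

\section{The optimal control problem}\label{sec:red}
We now eliminate $\mu$ as well. Let $\V=W\times V$, $M=\diag(1,\beta)$ and
\[
\Y=\{y\in L^2(0,T;\V):(My)_t\in L^2(0,T;\V')\}.
\]
Pairs are written $y=(\vp,\si)$, $\delta=(\xi,\psi)$ and $z=(p,r)$, and $|\delta|_\beta^2=\no\xi^2+\beta\no\psi^2$. For $y\in\V$ and a control value $\bw\in L^2(\Gamma)\times\R^2$, define $\A(y,\bw)\in\V'$ by
\begin{align*}
\inn{\A(y,\bw)}z={}&(\Delta\vp-\Psi'(\vp)+\chi\si+\bt:\E^*,\Delta p)-(U,p)\\
&+a(\si,r)+(h(\vp)(\lambda_c\si-w_3)-B\si_c,r)-\kappa(w_1,r)_\Gamma.
\end{align*}
As $(\nabla\mu,\nabla p)=-(\mu,\Delta p)$ for $p\in W$, every weak solution satisfies
\begin{equation}\label{abs}
y\in\Y,\qquad (My)_t+\A(y,\bw)=0.
\end{equation}
The control enters affinely: $\A(y,\bw+\be)=\A(y,\bw)-G(\vp)\be$, where
\begin{equation}\label{G}
\inn{G(\vp)\be}z=\kappa(e_1,r)_\Gamma-e_2(k(\vp),p)+e_3(h(\vp),r).
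\end{equation}
Differentiation under the integral sign gives $\frac d{d\theta}\inn{\A(y+\theta\delta,\bw)}z=\inn{A(y+\theta\delta,\bw)\delta}z$ for $y,\delta,z\in\V$, where
\begin{equation}\label{A}
\begin{aligned}
\inn{A(y,\bw)\delta}z={}&(\Delta\xi,\Delta p)+a(\psi,r)+\lambda_c(h(\vp)\psi,r)+I_1+I_2,\\
I_1={}&\chi(\psi,\Delta p)-(U_\si\psi,p),\\
I_2={}&(K\xi:\E^*-\Psi''(\vp)\xi,\Delta p)-(U_\vp\xi+U_{\bt}:K\xi,p)\\
&+(h'(\vp)(\lambda_c\si-w_3)\xi,r).
\end{aligned}
\end{equation}
Here the partial derivatives of $U$ are
\[
U_\vp=\lambda_p\si f'(\vp)g(\bt)-(\lambda_a+w_2)k'(\vp),\quad U_\si=\lambda_pf(\vp)g(\bt),\quad U_{\bt}=\lambda_p\si f(\vp)g'(\bt).
\]

\begin{lem}\label{lem:key}
The map $(y,\bw)\mapsto A(y,\bw)\in\mathcal L(\V,\V')$ is continuous. For each $R>0$ there are $C>0$ and $D=\diag(1,\rho)$, $\rho>0$, such that $A=A(y,\bw)$ satisfies
\begin{equation}\label{garding}
\no A_{\mathcal L(\V,\V')}\le C,\qquad \inn{A\delta}{D\delta}\ge\tfrac14\no\delta_\V^2-C|\delta|_\beta^2\quad\forall\delta\in\V,
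\end{equation}
whenever $\no\vp_V+\no\si\le R$ and $|w_2|+|w_3|\le R$.
\end{lem}

\begin{proof}
In \eqref{A}, each coefficient that depends on $(y,\bw)$ multiplies one of the products $\xi\Delta p$, $\xi p$, $\psi p$, $pK\xi$, $\xi r$, $\psi r$. These have $L^2$-norm at most $C\no\delta_\V\no z_\V$. For continuity it therefore suffices that the coefficients converge in $L^2(\Omega)$ when $(y,\bw)$ converges. They do: $\vp$ converges uniformly, $\si$ and $\bt$ converge in $L^2$, and each coefficient is a sum of terms $b$ or $b\si$ in which $b$ stays bounded and converges in measure.

Under the stated bounds, $\Psi''(\vp)$ is bounded in $L^3$, the coefficients $U_\vp$, $U_{\bt}$ and $h'(\vp)(\lambda_c\si-w_3)$ are bounded in $L^2$, and $U_\si$ is bounded in $L^\infty$. H\"older's inequality with $\xi,r\in L^6$ and $p\in L^\infty$ gives, for some $C_1\ge1$,
\[
|I_1|\le C_1\no\psi_V\no p_W,\qquad |I_2|\le C_1\no\xi_V(\no p_W+\no r_V).
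\]
This proves the first bound. Now take $\rho=C_1^2/c_a$ and $z=D\delta=(\xi,\rho\psi)$. By \eqref{coer} and $h\ge0$, the first three terms in \eqref{A} add up to at least
\[
\no\xi_W^2+C_1^2\no\psi_V^2-C|\delta|_\beta^2.
\]
Young's inequality gives $|I_1|\le\frac12(\no\xi_W^2+C_1^2\no\psi_V^2)$, and together with \eqref{interp} it gives $|I_2|\le\frac14\no\delta_\V^2+C\no\xi^2$. The second bound follows.
\end{proof}

\begin{lem}\label{lem:est}
Let $A(t)$ be a measurable family of operators satisfying \eqref{garding} with fixed $C$ and $D$. Then all $\delta,z\in\Y$ satisfy
\begin{align}
\sup_t|\delta(t)|_\beta+\no\delta_{L^2(0,T;\V)}&\le C\big(|\delta(0)|_\beta+\no{(M\delta)_t+A\delta}_{L^2(0,T;\V')}\big),\label{fwd}\\
\sup_t|z(t)|_\beta+\no z_{L^2(0,T;\V)}&\le C\big(|z(T)|_\beta+\no{-(Mz)_t+A^*z}_{L^2(0,T;\V')}\big).\label{bwd}
\end{align}
\end{lem}

\begin{proof}
Pairing $\Phi=(M\delta)_t+A\delta$ with $D\delta$ gives
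\[
\frac12\frac d{dt}\big(\no\xi^2+\rho\beta\no\psi^2\big)+\frac18\no\delta_\V^2\le C|\delta|_\beta^2+C\no\Phi_{\V'}^2,
\]
and Gronwall's lemma yields \eqref{fwd}. For \eqref{bwd}, reverse time and pair with $\delta=D^{-1}z$, noting that $\inn{A^*z}\delta=\inn{A\delta}{D\delta}$.
\end{proof}

Let $y$, $\hat y$ be weak solutions for $\bw,\hat\bw\in\U_{ad}$, and let $\delta=\hat y-y$. Subtracting the equations \eqref{abs} gives the exact identity
\begin{equation}\label{diff}
(M\delta)_t+\hat A\delta=G(\hat\vp)(\hat\bw-\bw),\qquad M\delta(0)=0,\qquad \hat A=\int_0^1A(y+\theta\delta,\bw)\,d\theta.
\end{equation}
Choose $R$ so large that the conditions of Lemma~\ref{lem:key} hold for $y$, $\hat y$ and $\bw$ at a.e.\ time. These conditions are convex, so the average $\hat A$ satisfies \eqref{garding}. Since $h$ and $k$ are bounded, \eqref{fwd} gives
\begin{equation}\label{lip}
\sup_t|\delta(t)|_\beta+\no\delta_{L^2(0,T;\V)}\le C\no{\hat\bw-\bw}_\U.
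\end{equation}
In particular, weak solutions are unique. By Proposition~\ref{prop:ex}, one value of $R$ then serves for all admissible controls, and we fix it.

The cost \eqref{cost} is now a function $\J(\bw)$ of the control alone, and an \emph{optimal control} is a minimiser of $\J$ on $\U_{ad}$. The part of $\J$ that involves the state is
\begin{gather*}
\J_0(\bw)=\frac{\alpha_\Omega}2\no{\vp(T)-\vp_\Omega}^2+\int_0^T\ell(t,\vp(t))\dt,\\
\ell(t,\vp)=\frac{\alpha_Q}2\no{\vp-\vp_Q(t)}^2+\frac{\alpha_\E}2\int_\Omega n(x,\vp)|\bt|^2\dx.
\end{gather*}
We regard the derivative of $\ell(t,\cdot)$ on $W$ as an element of $\V'$:
\begin{equation}\label{ell}
\inn{\ell'(t,\vp)}\delta=\alpha_Q(\vp-\vp_Q(t),\xi)+\alpha_\E\int_\Omega\Big(\tfrac12n'(x,\vp)|\bt|^2\xi+n(x,\vp)\bt:K\xi\Big)\dx.
\end{equation}
If $\vp$ converges in $W$, then $n'|\bt|^2$ converges in $L^1(\Omega)\subset W'$ and $n\bt$ converges in $L^2$, by (A5) and dominated convergence. Hence $\ell'(t,\cdot):W\to\V'$ is continuous. Moreover,
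\begin{equation}\label{ellb}
\no{\ell'(t,\vp)}_{\V'}\le C(1+\no{\vp_Q(t)})\qquad\text{if }\no\vp\le R.
\end{equation}

\section{First-order necessary optimality conditions}\label{sec:opt}
The following is \cite[Thm.~3]{GLS}, under the weaker assumptions (A1)--(A5).

\begin{thm}\label{thm:opt}
Let $\bw^*\in\U_{ad}$ be an optimal control with state $y=(\vp,\si)$. The adjoint system \eqref{adj} has a unique weak solution $(p,q,r,\bs)$. Put
\begin{equation}\label{b}
b_2(t)=-\int_\Omega k(\vp)p\dx,\qquad b_3(t)=\int_\Omega h(\vp)r\dx.
\end{equation}
There are measurable $\lambda_2,\lambda_3:(0,T)\to[-1,1]$, with $\lambda_i=\sgn w_i^*$ wherever $w_i^*\ne0$, such that for all $\bv\in\U_{ad}$
\begin{equation}\label{vi}
\int_0^T(\kappa r+\gamma_1w_1^*,v_1-w_1^*)_\Gamma\dt+\sum_{i=2,3}\int_0^T(\gamma_iw_i^*+\gamma_{i+2}\lambda_i+b_i)(v_i-w_i^*)\dt\ge0.
\end{equation}
\end{thm}

We prove this in three steps. Throughout, $A$ stands for $A(y(t),\bw^*(t))$ and $\ell'$ for $\ell'(t,\vp(t))$, and $p_T=\alpha_\Omega(\vp(T)-\vp_\Omega)$.

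\subsection{Adjoint system}
With $\bm Z=q\E^*+pU_{\bt}+\alpha_\E n(\cdot,\vp)\bt$, the adjoint system reads
\begin{subequations}\label{adj}
\begin{align}
&-p_t-\Delta q+\Psi''(\vp)q-U_\vp p+h'(\vp)(\lambda_c\si-w_3^*)r+\C(\E(\bs)+\bm Z):\E^*\notag\\
&\qquad=\alpha_Q(\vp-\vp_Q)+\tfrac12\alpha_\E n'(\cdot,\vp)|\bt|^2,\label{a1}\\
&-\beta r_t-\Delta r+(B+\lambda_ch(\vp))r-U_\si p-\chi q=0,\label{a2}\\
&q=-\Delta p,\qquad \Div\C(\E(\bs)+\bm Z)=\bm0\label{a3}
\end{align}
\end{subequations}
in $Q$. The terminal conditions are $p(T)=p_T$ and $\beta r(T)=0$. The boundary conditions are $\pdnu p=\pdnu q=\pdnu r+\kappa r=0$ on $\Sigma$, $\bs=\bm0$ on $\Sigma_D$, and $\C(\E(\bs)+\bm Z)\bm n=\bm0$ on $\Sigma_N$. As in \cite{GLS}, a weak solution has $(p,r)\in\Y$, $q\in L^2(Q)$ and $\bs\in L^2(0,T;X)$. Equation \eqref{a1} is tested with $\xi\in W$, reading $-\Delta q$ as $-(q,\Delta\xi)$. Equation \eqref{a2} is tested with $V$ and the elasticity equation with $X$.

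For any $z=(p,r)\in\Y$ we have $q=-\Delta p\in L^2(Q)$ and $\bm Z\in L^2(Q)^{d\times d}$, so \eqref{a3} determines $\bs$ by the Lax--Milgram theorem. Testing its equation with $\bu_\xi$, and \eqref{K} with $\bs$, we find
\[
-(\bm Z,K\xi)=-(\E(\bs)+\bm Z,K\xi)=(\C(\E(\bs)+\bm Z):\E^*,\xi).
\]
The terms of $\inn{A\delta}z-\inn{\ell'}\delta$ that contain $K\xi$ add up to $-(\bm Z,K\xi)$. Comparing with \eqref{A} and \eqref{ell}, we see that the adjoint system is equivalent to
\begin{equation}\label{adjabs}
z\in\Y,\qquad -(Mz)_t+A^*z=\ell',\qquad Mz(T)=(p_T,0).
\end{equation}

\begin{remark}
This is the system of \cite[Sec.~4.3]{GLS}, apart from what we take to be misprints in the arXiv version. There the term with $g'$ in the first equation has the opposite sign, the source $\bm f_2$ changes sign between the strong and weak forms, and $\Sigma_D$ and $\Sigma_N$ are interchanged in the conditions for $\bs$. System \eqref{adj} is the transpose of the linearised system of \cite[Sec.~4.1]{GLS}.
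\end{remark}

\begin{lem}\label{lem:adj}
Problem \eqref{adjabs} has a unique solution, and $\sup_t|z(t)|_\beta\le C$. For all $\delta\in\Y$ with $M\delta(0)=0$,
\begin{equation}\label{dual}
\int_0^T\inn{(M\delta)_t+A\delta}z\dt=(p_T,\xi(T))+\int_0^T\inn{\ell'}\delta\dt.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{ellb} and \eqref{fwd}, the right-hand side of \eqref{dual} is bounded in modulus by $C\no{(M\delta)_t+A\delta}_{L^2(0,T;\V')}$. It is therefore a well-defined bounded linear functional of $(M\delta)_t+A\delta$, on a subspace of $L^2(0,T;\V')$. The Hahn--Banach theorem provides $z\in L^2(0,T;\V)$ satisfying \eqref{dual}.

Taking $\delta=\theta(t)\delta_0$ with $\theta\in C_c^\infty(0,T)$ and $\delta_0\in\V$ gives the equation in \eqref{adjabs}, and so $z\in\Y$. Taking $\delta=t\delta_0$ and integrating by parts gives the terminal condition. Uniqueness and the bound follow from \eqref{bwd}.
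\end{proof}

\subsection{Increment of the cost}
\begin{lem}\label{lem:inc}
Let $\bv\in\U_{ad}$, $\be=\bv-\bw^*$ and $\bw_\eps=\bw^*+\eps\be$. As $\eps=2^{-j}\to0$,
\[
\frac{\J_0(\bw_\eps)-\J_0(\bw^*)}\eps\to\int_0^T\inn{G(\vp)\be}z\dt=\int_0^T\big(\kappa(r,e_1)_\Gamma+b_2e_2+b_3e_3\big)\dt.
\]
\end{lem}

\begin{proof}
Let $y+\delta_\eps$ be the state of $\bw_\eps$, with $\delta_\eps=(\xi_\eps,\psi_\eps)$. Let $A_\eps$ and $\ell'_\eps$ be the averages of $A(\cdot,\bw^*(t))$ and $\ell'(t,\cdot)$ over the segment from $y(t)$ to $y(t)+\delta_\eps(t)$. Then
\[
\J_0(\bw_\eps)-\J_0(\bw^*)=(p_T,\xi_\eps(T))+\frac{\alpha_\Omega}2\no{\xi_\eps(T)}^2+\int_0^T\inn{\ell'_\eps}{\delta_\eps}\dt.
\]
By \eqref{diff}, $(M\delta_\eps)_t+A\delta_\eps=\eps G(\vp+\xi_\eps)\be-(A_\eps-A)\delta_\eps$. Inserting this in \eqref{dual} gives the increment formula
\begin{equation}\label{inc}
\J_0(\bw_\eps)-\J_0(\bw^*)=\eps\int_0^T\inn{G(\vp+\xi_\eps)\be}z\dt+\frac{\alpha_\Omega}2\no{\xi_\eps(T)}^2+\int_0^T\inn{\omega_\eps}{\delta_\eps}\dt,
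\end{equation}
where $\omega_\eps=\ell'_\eps-\ell'-(A_\eps-A)^*z$.

By \eqref{lip}, $\sup_t\no{\xi_\eps(t)}+\no{\delta_\eps}_{L^2(0,T;\V)}\le C\eps$. Since $h$ and $k$ are Lipschitz, the first integral in \eqref{inc} tends to the asserted limit, and the second term is $O(\eps^2)$. It remains to show that $\omega_\eps\to0$ in $L^2(0,T;\V')$, for then the last term is $o(\eps)$.

The numbers $\no{\delta_\eps}^2_{L^2(0,T;\V)}$ are summable over $\eps=2^{-j}$, so $\delta_\eps(t)\to0$ in $\V$ for a.e.\ $t$. Continuity of $A$ and $\ell'$ gives $\omega_\eps(t)\to0$ in $\V'$ for these $t$. By \eqref{garding} and \eqref{ellb},
\[
\no{\omega_\eps(t)}_{\V'}\le C(1+\no{\vp_Q(t)}+\no{z(t)}_\V),
\]
and the right-hand side is in $L^2(0,T)$. Dominated convergence finishes the proof.
\end{proof}

\subsection{Optimality conditions}
Divide $\J(\bw_\eps)-\J(\bw^*)\ge0$ by $\eps$ and let $\eps=2^{-j}\to0$. We use Lemma~\ref{lem:inc} for $\J_0$ and dominated convergence for the $L^1$-terms, and obtain
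\[
\int_0^T(\kappa r+\gamma_1w_1^*,e_1)_\Gamma\dt+\sum_{i=2,3}\int_0^T\big((\gamma_iw_i^*+b_i)e_i+\gamma_{i+2}N_i\big)\dt\ge0,
\]
where $N_i=e_i\sgn w_i^*$ if $w_i^*\ne0$, and $N_i=|e_i|$ if $w_i^*=0$. The control $\bw^*+\be$ remains admissible if we set two components of $\be$ to zero and multiply the third by the indicator function of any measurable set. Hence the first integral is non-negative, and for $i=2,3$
\begin{equation}\label{pw}
(\gamma_iw_i^*+b_i)e_i+\gamma_{i+2}N_i\ge0\qquad\text{a.e.\ in }(0,T).
\end{equation}

Define $\lambda_i=\PP_{[-1,1]}(-b_i/\gamma_{i+2})$ if $w_i^*=0$ and $\gamma_{i+2}>0$, and $\lambda_i=\sgn w_i^*$ otherwise. We claim that
\[
(\gamma_iw_i^*+\gamma_{i+2}\lambda_i+b_i)e_i\ge0\qquad\text{a.e.\ in }(0,T).
\]
If $w_i^*\ne0$ or $\gamma_{i+2}=0$, this is \eqref{pw}. Otherwise the bracket equals $\gamma_{i+2}\lambda_i+b_i$, which vanishes when $|b_i|\le\gamma_{i+2}$. When $|b_i|>\gamma_{i+2}$, it has the sign of $b_i$, and \eqref{pw} forces $b_ie_i\ge0$. This proves the claim. Integration gives \eqref{vi} and completes the proof of Theorem~\ref{thm:opt}. \qed

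\section{Sparsity of non-negative optimal controls}\label{sec:spar}
Drug concentrations are non-negative, so we now take $\underline w_2=\underline w_3=0$ and $\overline w_2=\overline w_3=\overline w$ for a constant $\overline w>0$. The main theorem of \cite{GLS}, Theorem~7 there, is the following.

\begin{thm}\label{thm:sparse}
Assume {\rm(A1)--(A5)}, and let $\bw^*\in\U_{ad}$ be an optimal control with state $(\vp,\mu,\si,\bu)$ and adjoint state $(p,q,r,\bs)$.
\begin{itemize}
\item If $\gamma_2,\gamma_4>0$, then for a.e.\ $t\in(0,T)$
\[
w_2^*(t)=0\quad\Longleftrightarrow\quad\int_\Omega k(\vp(x,t))p(x,t)\dx\le\gamma_4.
\]
\item If $\gamma_3,\gamma_5>0$, then for a.e.\ $t\in(0,T)$
\[
w_3^*(t)=0\quad\Longleftrightarrow\quad\int_\Omega h(\vp(x,t))r(x,t)\dx\ge-\gamma_5.
\]
\end{itemize}
\end{thm}

\begin{remark}
The proof compares $\bw^*$ only with nearby points on segments issuing from it. Both theorems therefore hold for local minimisers too, even in the $L^\infty$ sense.
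\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $i\in\{2,3\}$ with $\gamma_i>0$. Since $e_i=v_i\ge0$ wherever $w_i^*=0$, we have $N_i=e_i$, and \eqref{pw} becomes
\[
(\gamma_iw_i^*+\gamma_{i+2}+b_i)(v_i-w_i^*)\ge0\qquad\text{a.e.\ in }(0,T).
\]
At a.e.\ time with $w_i^*=0$, the choice $v_i\equiv\overline w$ gives $\gamma_{i+2}+b_i\ge0$. At a.e.\ time with $w_i^*>0$, the choice $v_i\equiv0$ gives $\gamma_{i+2}+b_i\le-\gamma_iw_i^*<0$. Thus, a.e., $w_i^*=0$ if and only if $b_i\ge-\gamma_{i+2}$. By \eqref{b}, this is the assertion.
\end{proof}

The same two choices of $v_i$ give the representation $w_i^*=\PP_{[0,\overline w]}(-(b_i+\gamma_{i+2})/\gamma_i)$. We also recover the fact, noted in \cite{GLS}, that a large $L^1$-weight switches a drug off entirely.

\begin{cor}
There is $\gamma_*>0$, independent of $\gamma_1,\dots,\gamma_5$, such that every optimal control has the following properties. If $\gamma_2>0$ and $\gamma_4\ge\gamma_*$, then $w_2^*=0$ a.e. If $\beta,\gamma_3>0$ and $\gamma_5\ge\gamma_*$, then $w_3^*=0$ a.e.
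\end{cor}

\begin{proof}
Lemma~\ref{lem:adj} and (A3) give $|b_2|+\beta^{1/2}|b_3|\le C$ a.e. Now apply Theorem~\ref{thm:sparse}.
\end{proof}

\end{document}
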